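# The minimax rate of regression with Brownian sheets in every dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression over the unit ball of the Cameron–Martin space of the Brownian sheet on $[0,1]^d$, with $N$ observations, standard Gaussian noise and the least favourable input distribution. Maillard and Munos showed that truncated least squares on the span of independent Brownian sheets has excess risk $O(\log N/\sqrt N)$, and left open whether the method is minimax optimal. We determine the minimax risk up to a universal constant factor, simultaneously for all $N\ge2$ and $d\ge1$, in terms of a one-dimensional extremal eigenvalue problem. Their estimator attains it with a suitable number of sheets. The exponent of $1/N$ falls continuously from $2/3$ to $1/2$ as $d/\log N$ grows from $0$ to $\infty$. The order $N^{-1/2}$ is optimal exactly when $d$ is at least a fixed positive power of $N$. For $d=N^{\gamma+o(1)}$, with $\gamma>0$ and $1/(2\gamma)$ not an integer, we also find the exact asymptotic constant, which is a step function of $\gamma$.

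## 1 Introduction

Let $\mathcal K=\mathcal K_d$ be the space of functions $f(x)=\int_{[0,x]}h$ on $[0,1]^d$ with $h\in L_2$, normed by $\|f\|=\|h\|_{L_2}$. This is the Cameron–Martin space of the Brownian sheet. Its reproducing kernel is $K_x(y)=\prod_i\min(x_i,y_i)$. In particular $\|K_x\|^2=\prod_ix_i$ and $\|f\|_\infty\le\|f\|$.

The data are $N$ independent pairs
$$x_n\sim\mu,\qquad y_n=f^*(x_n)+\eta_n,$$
where $\|f^*\|\le1$ and $\eta_n\sim\mathcal N(0,1)$ is independent of $x_n$. The *design* $\mu$ is any probability measure on $[0,1]^d$, and $\|\cdot\|_\mu$ is the norm of $L_2(\mu)$. We want to know the minimax excess risk
$$M(N,d)=\sup_\mu\ \inf_{\hat f}\ \sup_{\|f^*\|\le1}\mathbb E\|\hat f-f^*\|_\mu^2 .$$
Our lower bounds therefore apply to estimators that know $\mu$. The estimators in our upper bounds do not use it.

Constants $c,C>0$ may change from line to line. Unless stated otherwise they are universal, as are the constants implied by $\asymp$.

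**Regression with Brownian sheets:** The estimator of Maillard and Munos [14] draws $P$ independent Brownian sheets, fits ordinary least squares on their span $\mathcal G_P$ (with minimum-norm coefficients), and truncates the fit to $[-1,1]$. We call it $\hat g_P$. For $P$ of order $\sqrt N$, they bound its excess risk by $C\log N/\sqrt N$ for every design and every dimension. Having no lower bound for $\mathcal K$, they leave its optimality open.

**Our motivation** For fixed $d$ and regular designs, the known rate for first-order mixed smoothness is $N^{-2/3}(\log N)^{2(d-1)/3}$ [12]. This suggests that the bound of [14] is loose. But that rate has unspecified constants depending on $d$, and the expression exceeds $1$ before $d$ reaches $\log N$. The bound of [14] is uniform in the dimension and in the design. To see how far it can be improved, one needs a lower bound that is sharp with the same uniformity.

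**Motivating example: one coordinate at a time.** Take the $\ell$ points of $[0,1]^\ell$ that have one coordinate equal to $1/2$ and the others equal to $1$. Their Gram matrix is $(I+\mathbf 1\mathbf 1^\top)/4$. A function of the unit ball can therefore take arbitrary values $\pm1/(2\sqrt\ell)$ at these points. For $\ell\asymp\sqrt N$ the signs cannot be recovered, so $M(N,d)\ge cN^{-1/2}$ when $d\ge\sqrt N$. The question is what happens between bounded $d$ and this range.

**Our contribution** For $1/2<p\le1$, let
$$Z(p)=\sup_\mu\sum_k\lambda_k(\mu)^p ,$$
where $\mu$ ranges over the designs on $[0,1]$ and the $\lambda_k(\mu)$ are the eigenvalues of the kernel $\min(x,y)$ in $L_2(\mu)$. For $t>0$, let
$$V(t,d)=1+\frac{t^2}d+\frac t{\log(2+d/t)} .$$
Our main result (Theorem 8) is that, for all $N\ge2$ and $d\ge1$,
$$M(N,d)\ \asymp\ r(N,d):=\min_{1/2<p\le1}\left(\frac{Z(p)^d}{N\sqrt{V(\log N,d)}}\right)^{\frac1{1+p}},\tag{1}$$
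and that $\hat g_P$ attains this order. No logarithmic factor and no factor depending on $d$ is lost.

In Section 2 we estimate $Z$, study the designs that attain it, and determine the largest effective dimension of the Brownian sheet kernel. In Section 3 we deduce (1), describe its regimes, and give the exact constant when $d$ is a power of $N$. Section 4 compares these results with earlier work. The two longest proofs are in the appendices.

## 2 Elements of theory about extremal designs

### 2.1 Effective dimension

Let $T_\mu=\int K_x\otimes K_x\,d\mu(x)$, so that $\langle f,T_\mu f\rangle=\|f\|_\mu^2$. This operator on $\mathcal K$ has trace at most $1$ and eigenvalues $\lambda_0\ge\lambda_1\ge\dots$. In dimension one, $Z(p)=\sup_\mu\operatorname{tr}T_\mu^p$. Define
$$D_\mu(\lambda)=\sum_k\min(1,\lambda_k/\lambda),\qquad D_d(\lambda)=\sup_\mu D_\mu(\lambda).$$
Setting extra coordinates to $1$ shows that $D_d$ is nondecreasing in $d$. Lebesgue measure on $[0,1]$ has eigenvalues $(\pi(k+\frac12))^{-2}$, so $D_{\rm Leb}(\lambda)\ge c\lambda^{-1/2}$ for $\lambda\le1$.

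We use three standard facts about positive compact operators.

- **(F1)** If $F$ is concave and nondecreasing with $F(0)=0$, then $\operatorname{tr}F(T)\le\sum_kF(\langle\psi_k,T\psi_k\rangle)$ for every orthonormal basis $(\psi_k)$, by Jensen's inequality. Hence $\operatorname{tr}F(T)\le\sum_j\operatorname{tr}F(T_j)$ if the $T_j$ are the compressions of $T$ to the summands of an orthogonal decomposition.
- **(F2)** For $0<q\le1$, $\operatorname{tr}(A+B)^q\le\operatorname{tr}A^q+\operatorname{tr}B^q$ [15].
- **(F3)** Let $I$ be an interval of length $h$. On functions vanishing at a given endpoint of $I$, normed by $\|f'\|_{L_2}$, the operator $B$ of the form $\int_If^2d\mu$ satisfies $\operatorname{tr}B^q\le(h\mu(I))^qZ(q)$. This follows by rescaling.

Throughout, $\varepsilon=1-p$ and $\delta=p-\frac12$.

### 2.2 The function $Z$

Clearly $Z$ is nonincreasing and $Z(1)=1$.

**Lemma 1** *For $1/2<p\le1$,*
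$$\pi^{-2p}\zeta(2p)\le Z(p)\le\pi^{-2p}\zeta(2p)+2,$$
*so that $Z(p)\asymp1/\delta$. For $0<\varepsilon\le1/4$,*
$$Z(1-\varepsilon)-1\asymp2^{-1/\varepsilon}.$$

**Proof:** Lebesgue measure gives the first lower bound. For the upper bound, apply (F1) to the basis formed by $x$ and the functions $\sqrt2\sin(\pi kx)/(\pi k)$, $k\ge1$. Since $(1-u)^p\le1-pu$,
$$\operatorname{tr}T_\mu^p\le1+\sum_{k\ge1}(\pi k)^{-2p}\Big(1-p\int\cos(2\pi kx)\,d\mu\Big).$$
The sequence $2,1,2^{-2p},3^{-2p},\dots$ is convex and tends to zero, so $1+\sum_{k\ge1}k^{-2p}\cos k\theta\ge0$ for all $\theta$. The first claim follows. By monotonicity, it suffices to prove the second claim for small $\varepsilon$.

*Upper bound.* Let $\varepsilon\le1/7$. Put $b=\int(1-x)\,d\mu$, which we may assume positive, and $r=\sum_{k\ge1}\lambda_k$. Then $\lambda_0=1-b-r$. Testing with $K_1(x)=x$ gives $\lambda_0\ge(1-b)^2$, so $r\le b$.

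Let $J=\lceil\log_2(1/b)\rceil$. Partition $[0,1]$ into the sets $I_j=\{2^{-j-1}<1-x\le2^{-j}\}$ for $0\le j<J$, and $I_J=\{1-x\le2^{-J}\}$. Then $\sum_j2^{-j}\mu(I_j)\le3b$. Compress $T_\mu$ to the hyperplane $\{f(1)=0\}$. Interlacing, (F2) and (F3) give
$$\sum_{k\ge1}\lambda_k^{3/4}\le Z(3/4)\sum_{j=0}^J\big(2^{-j}\mu(I_j)\big)^{3/4}\le Cb^{3/4}(J+1)^{1/4}.$$
By Hölder's inequality, $\sum_{k\ge1}\lambda_k^p\le r^{1-4\varepsilon}b^{3\varepsilon}(C(J+1))^\varepsilon$.

Put $s=(b+r)/2$, so that $r\le s\le b$. Then $r^{1-7\varepsilon}(rb)^{3\varepsilon}\le s^p$ and $\lambda_0^p\le1-2ps$. Thus
$$\operatorname{tr}T_\mu^p-1\le s^p\big(C\log(e/s)\big)^\varepsilon-2ps.\tag{2}$$
If $s\le4^{-1/\varepsilon}$, the right side is at most $C\sqrt s\le C2^{-1/\varepsilon}$. Otherwise $C\log(e/s)\le\Lambda:=C'/\varepsilon$, and the weighted arithmetic–geometric mean inequality gives
$$s^p\Lambda^\varepsilon=(2s)^p(2^{-p/\varepsilon}\Lambda)^\varepsilon\le2ps+2C'2^{-1/\varepsilon}.$$

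*Lower bound.* Now let $\alpha=2^{-1/\varepsilon}/8$ and $J=\lfloor1/(3\varepsilon)\rfloor$. Put mass $2^j\alpha$ at $1-2^{-j}$ for $J<j\le2J$. These masses total at most $2^{-J}$, and we put the rest at $1$. Then $b=J\alpha$.

Let $Y,Y'$ be independent copies of $1-x$ under this design. We have $\mathbb E\min(Y,Y')\le2^{-J}b$ and $\mathbb E\max(Y,Y')^2\le2^{1-J}b$. Hence
$$\lambda_0^2\le\operatorname{tr}T_\mu^2=\mathbb E\big(1-\max(Y,Y')\big)^2\le1-4b(1-2^{-J}),$$
which gives $r\ge b(1-2^{1-J})$.

The weighted Hardy inequality [17] states that $\mathbb E\,g(Y)^2\le4\sup_y\{y\,\mathbb P(Y\ge y)\}\int g'^2$ when $g(0)=0$. Here the supremum is at most $2\alpha$. By interlacing, $\lambda_1\le8\alpha=2^{-1/\varepsilon}$, so $\sum_{k\ge1}\lambda_k^p\ge2r$. Also $\lambda_0^p\ge(1-b)^{2p}\ge1-2pb$. For small $\varepsilon$ we conclude that
$$Z(p)-1\ge2b(\varepsilon-2^{1-J})\ge c\,2^{-1/\varepsilon}.\qquad\blacksquare$$

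### 2.3 Extremal designs

The map $(p,\mu)\mapsto\operatorname{tr}T_\mu^p$ is continuous for the weak topology on designs on $[0,1]$. Indeed, $T_\mu$ is continuous in Hilbert–Schmidt norm, and the bound $\lambda_k\le(Z(q)/(k+1))^{1/q}$ with $1/2<q<p$ provides domination. So $Z(p)$ is attained, and we call any maximizer *$p$-extremal*.

In this subsection $1/2<p<1$, the design $\mu$ is $p$-extremal, and $(\varphi_k)$ is an eigenbasis of $T=T_\mu$, orthonormal in $\mathcal K_1$. The first lemma adapts an additivity argument from information theory [1, 18].

**Lemma 2** *All the $\lambda_k$ are positive, and*
$$\sum_k\lambda_k^{-\varepsilon}\varphi_k(x)^2\le Z(p)\qquad\text{for all }x\in[0,1].\tag{3}$$
*Every design $\nu$ on $[0,1]^d$ satisfies $\operatorname{tr}T_\nu^p\le Z(p)^d$. In particular $D_d(\lambda)\le Z(p)^d\lambda^{-p}$.*

**Proof:** Write $a^p=c_p\int_0^\infty\frac a{a+s}s^{p-1}ds$. For $h>0$, the rank-one resolvent formula gives
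$$\frac{\operatorname{tr}(T+hK_x\otimes K_x)^p-\operatorname{tr}T^p}h=c_p\int_0^\infty\frac{s^p\,\|(T+s)^{-1}K_x\|^2}{1+h\langle K_x,(T+s)^{-1}K_x\rangle}\,ds .$$
By extremality, the left side is at most $Z(p)((1+h)^p-1)/h$. As $h\downarrow0$, the right side increases to $p\sum_k\lambda_k^{-\varepsilon}\varphi_k(x)^2$. This limit would be infinite if $K_x$ had a component in $\ker T$. Since the $K_x$ span a dense subspace, $T$ is injective and (3) holds.

For $\mathbf k\in\mathbb N^d$, put $\varphi_{\mathbf k}=\bigotimes_i\varphi_{k_i}$ and $\lambda_{\mathbf k}=\prod_i\lambda_{k_i}$. By (F1), Hölder's inequality and (3),
$$\operatorname{tr}T_\nu^p\le\sum_{\mathbf k}\|\varphi_{\mathbf k}\|_\nu^{2p}\le\Big(\sum_{\mathbf k}\lambda_{\mathbf k}^{-\varepsilon}\|\varphi_{\mathbf k}\|_\nu^2\Big)^p\Big(\sum_{\mathbf k}\lambda_{\mathbf k}^p\Big)^\varepsilon\le Z(p)^d.\tag{4}$$
Finally, $\min(1,u)\le u^p$. $\blacksquare$

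This bound on $D_d$ can be too large by an unbounded factor. To remove the loss we need two regularity properties of extremal designs.

**Lemma 3** *For all $s>0$ and $x\in[0,1]$, we have $\sum_{k:\lambda_k\le s}\varphi_k(x)^2\le Cs^\varepsilon$.*

**Proof:** We first show that every interval $I\subset[0,1]$ of length $h$ satisfies
$$h\le C_1\big(h\mu(I)\big)^\varepsilon.\tag{5}$$
Let $\mathcal K_I$ consist of the functions that vanish outside the interior of $I$. Let $(\beta_k,\psi_k)$ be the eigenpairs of the compression of $T$ to $\mathcal K_I$. For $u>0$,
$$\sum_k\frac{\varphi_k(x)^2}{\lambda_k+u}=\sup_{f\in\mathcal K_1}\big\{2f(x)-\|f\|_\mu^2-u\|f\|^2\big\}\ge\sum_k\frac{\psi_k(x)^2}{\beta_k+u},$$
because the last sum is the same supremum over $\mathcal K_I$. Integrating against $u^{-\varepsilon}du$ and using (3), we get $\sum_k\beta_k^{-\varepsilon}\psi_k(x)^2\le Z(p)$. By (F3), $\sum_k\beta_k^p\le(h\mu(I))^pZ(p)$.

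For $\nu$ uniform on $I$, the compression of $T_\nu$ to $\mathcal K_I$ has eigenvalues $h/(\pi j)^2$, $j\ge1$. The argument of (4), in the basis $(\psi_k)$, yields
$$h^p\pi^{-2p}\zeta(2p)\le Z(p)\big(h\mu(I)\big)^{p\varepsilon}.$$
With Lemma 1 this proves (5).

Now take $h=C_1s^\varepsilon$. If $h>1$, the lemma follows from $\|K_x\|\le1$. Otherwise choose $I\ni x$ of length $h$, so that $h\mu(I)\ge s$ by (5). Average the inequality $f(x)^2\le2h\|f\|^2+2f(y)^2$ over $y\in I$ with respect to $\mu$. For $f$ in the closed span of $\{\varphi_k:\lambda_k\le s\}$, this gives
$$f(x)^2\le2\big(h+s/\mu(I)\big)\|f\|^2\le4h\|f\|^2,$$
which is equivalent to the claim. $\blacksquare$

**Lemma 4** *Suppose that $\delta\ge\delta_0>0$. With $c$ depending only on $\delta_0$,*
$$\lambda_0\ge c,\qquad\varphi_0(x)^2\ge\lambda_0x^2,\qquad\log(\lambda_0/\lambda_1)\ge c/\varepsilon .$$

**Proof:** The first bound follows from $1\le Z(p)\le\lambda_0^{\delta_0/2}Z(p-\delta_0/2)$.

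Replacing a function by its absolute value preserves both norms, so we may take $\varphi_0\ge0$. Then $\lambda_0\varphi_0(x)=\int\min(x,y)\varphi_0(y)\,d\mu(y)$ is concave and nondecreasing. Hence $\varphi_0(x)\ge x\varphi_0(1)\ge x\|\varphi_0\|_\mu=x\sqrt{\lambda_0}$.

For the third bound, let $f\ge0$ maximize $u=\|f\|_\mu$ subject to $\|f\|=1$ and $f(1)=0$. Then $u^2\ge\lambda_1$ and $f\perp K_1$. Since $f(x)^2\le x$, we have $\int xf\,d\mu\ge\int f^3d\mu\ge u^3$. Testing with $f+uK_1$ gives
$$\lambda_0\ge\frac{u^2+2u^4}{1+u^2}\ge\lambda_1(1+\lambda_1/2).$$
Together with $\lambda_0\ge c$, this shows $\lambda_0/\lambda_1\ge1+c$, which suffices unless $\varepsilon$ is small.

For $\varepsilon\le1/7$, the right side of (2) must be nonnegative. Since $\log(e/s)\le1/s$, this forces $C/s^2\ge(12/7)^{1/\varepsilon}$. Thus $\lambda_1\le s\le Ce^{-c/\varepsilon}$. $\blacksquare$

### 2.4 The largest effective dimension

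**Theorem 5** *For every $d\ge1$ and every $\lambda=e^{-t}$ with $t>0$,*
$$D_d(\lambda)\asymp\frac1{\sqrt{V(t,d)}}\ \min_{1/2<p\le1}Z(p)^d\lambda^{-p}.$$

The proof is in Appendix A. For a product design, $V^{-1/2}$ is the order of the probability that a sum of independent log-eigenvalues falls near $t$. The main task is to gain this factor for designs with arbitrarily dependent coordinates. Inequality (3) attaches a sum of independent variables to each point of the cube, and Lemmas 3 and 4 control the concentration of these sums.

## 3 Consequences for regression

### 3.1 From effective dimension to a lower bound

A large value of $D_\mu(\lambda)$ may come from many eigenvalues far below $\lambda$, which do not make estimation hard. We therefore pass to a random finite subset of the design, in the spirit of restricted invertibility [3].

**Lemma 6** *If $D=D_\mu(\lambda)\ge1$ for some design $\mu$, then $M(N,d)\ge c\min(\lambda,D/N)$.*

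**Proof:** Let $A=\max(T_\mu,\lambda)^{-1/2}$ and $v_x=AK_x$. The operator $\int v_x\otimes v_x\,d\mu$ is at most $I$ and has trace $D$. The set $G=\{x:\|v_x\|^2\ge D/2\}$ carries at least half of this trace.

Draw $n=\lceil D/16\rceil\le D$ independent points with law proportional to $\|v_x\|^2\mathbf 1_G\,d\mu$. Let $u_1,\dots,u_n$ be the corresponding unit vectors $v_x/\|v_x\|$. Then $\mathbb E\,u_i\otimes u_i\le2I/D$, so their Gram matrix $H$ satisfies
$$\mathbb E\|H-I\|_{\rm HS}^2\le2n(n-1)/D\le n/8 .$$
For some draw, therefore, at least $n/2$ eigenvalues of $H$ are at least $1/2$. The empirical measure $\nu$ of that draw satisfies $AT_\nu A\ge\frac12\sum_iu_i\otimes u_i$. Since $\|A\|^2\le1/\lambda$, the operator $T_\nu$ has $m\ge D/32$ eigenvalues that are at least $\lambda/4$.

Let $e_1,\dots,e_m$ be the corresponding eigenfunctions, normalized in $L_2(\nu)$, and let $\tau^2=\frac14\min(\lambda/m,1/N)$. The functions $\tau\sum_j\omega_je_j$, $\omega\in\{\pm1\}^m$, lie in the unit ball. Changing one sign gives Kullback–Leibler divergence $2N\tau^2\le1/2$ between the laws of the sample. Assouad's lemma [22] bounds the risk below by $cm\tau^2$. $\blacksquare$

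### 3.2 Error with random subspaces

The next lemma combines two known tools: the Gaussian subspace argument of [4] and the oracle inequality of [16].

**Lemma 7** *If $\|f^*\|\le1$ and $P\ge D_\mu(\lambda)+2$, then $\mathbb E\|\hat g_P-f^*\|_\mu^2\le\lambda+16P/N$. The expectation includes the draw of the sheets.*

**Proof:** In an eigenbasis of $T_\mu$, write $f^*=\sum_k\alpha_k\varphi_k$. The sheets are $W_j=\sum_kz_{kj}\varphi_k$ in $L_2(\mu)$, with independent standard Gaussian $z_{kj}$. Let $n$ be the number of eigenvalues above $\lambda$, so that $\sum_{k\ge n}\lambda_k=\lambda(D_\mu(\lambda)-n)$.

Let $\beta\in\mathbb R^P$ be the shortest solution of $\sum_jz_{kj}\beta_j=\alpha_k$ for all $k<n$. The inverse Wishart formula gives $\mathbb E|\beta|^2=\sum_{k<n}\alpha_k^2/(P-n-1)$. As $\beta$ is independent of the $z_{kj}$ with $k\ge n$,
$$\mathbb E\Big\|f^*-\sum_j\beta_jW_j\Big\|_\mu^2=\sum_{k\ge n}\lambda_k\big(\alpha_k^2+\mathbb E|\beta|^2\big)\le\lambda .$$

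Theorem 1 of [16] states the following. If $\mathbb E[y^2\mid x]\le L^2$, then minimum-norm least squares on $P$ features, truncated at $\pm L$, has expected risk at most that of the best linear combination plus $8L^2P/(N+1)$. Apply it conditionally on the sheets, with $L^2=2$. Truncating further at $\pm1$ can only reduce the distance to $f^*$. $\blacksquare$

### 3.3 The minimax rate

**Theorem 8** *There are universal constants $c,C,C_0>0$ such that, for all $N\ge2$ and $d\ge1$, with $r=r(N,d)$ as in (1) and $P=\lceil C_0Nr\rceil$,*
$$c\,r\ \le\ M(N,d)\ \le\ \sup_\mu\sup_{\|f^*\|\le1}\mathbb E\|\hat g_P-f^*\|_\mu^2\ \le\ C\,r .$$

**Proof:** The function $D_d(\lambda)$ is nonincreasing and $\lambda D_d(\lambda)$ is nondecreasing, so $D_d$ is continuous. Since $D_d(1)=1$, there is a unique $\lambda_*\in(0,1)$ with $D_d(\lambda_*)=N\lambda_*$, and this value exceeds $1$. Lemma 6 gives $M(N,d)\ge c\lambda_*$. Lemma 7 bounds the risk of $\hat g_P$ by $\lambda_*+16P/N$ whenever $P\ge3N\lambda_*$. It remains to show that $\lambda_*\asymp r$.

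The bounds $c\lambda^{-1/2}\le D_d(\lambda)\le1/\lambda$ give $\log(1/\lambda_*)\asymp\log N$. Hence $V(\log(1/\lambda_*),d)\asymp V(\log N,d)$. Let $r_p$ be the expression minimized in (1). Theorem 5 at $\lambda_*$ reads $\min_p(r_p/\lambda_*)^{1+p}\asymp1$. As $1\le1+p\le2$, it follows that $\min_pr_p\asymp\lambda_*$. $\blacksquare$

For fixed $d$, Lemma 1 shows that $\delta\asymp1/\log N$ is optimal in (1). This recovers the order $N^{-2/3}(\log N)^{2(d-1)/3}$, with constants depending on $d$. To describe growing dimensions, define
$$\rho(a)=\sup_{1/2<p\le1}\frac{1-a\log Z(p)}{1+p},\qquad a\ge0 .$$

**Corollary 9** *The function $\rho$ is continuous, convex and strictly decreasing, with*
$$\rho(0)=\frac23,\qquad\rho(a)=\frac12+\frac{1+o(1)}{4\log_2a}\quad(a\to\infty).$$
*For all $N\ge2$ and $d\ge1$,*
$$c(\log N)^{-2/3}N^{-\rho(d/\log N)}\le M(N,d)\le CN^{-\rho(d/\log N)}.\tag{6}$$
*Moreover, let $d=d_N$ and $N\to\infty$.*

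1. *If $d/\log N\to\infty$ and $\log d/\log N\to0$, then*
$$M(N,d)=\frac1{\sqrt N}\exp\Big(-\frac{(1+o(1))\log N}{4\log_2(d/\log N)}\Big).$$
2. *$\liminf\sqrt N\,M(N,d)>0$ if and only if $\liminf\log d/\log N>0$.*

**Proof:** As a finite-valued supremum of affine functions, $\rho$ is convex and continuous on $[0,\infty)$. We have
$$\rho(a)-\frac12=\sup_{0\le\varepsilon<1/2}\frac{\varepsilon/2-a\log Z(1-\varepsilon)}{2-\varepsilon}.$$
By Lemma 1 this is positive for every $a$, and the numerator is positive only if $1/\varepsilon\ge\log_2a-C$. The choice $1/\varepsilon=\log_2a+2\log_2\log_2a$ gives the matching lower estimate as $a\to\infty$. A convex function that stays above its finite limit is strictly decreasing.

Write $V=V(\log N,d)$. By definition,
$$V^{-1/3}N^{-\rho(d/\log N)}\le r(N,d)\le N^{-\rho(d/\log N)}.$$
Since $V\le C\log^2N$, this proves (6). In item 1, $V\asymp\log N/\log(d/\log N)\to\infty$, so $\log V$ is negligible in the exponent.

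For item 2, suppose first that $d\ge N^\gamma$ with $\gamma>0$ fixed. Then both $V$ and $(\rho(d/\log N)-\frac12)\log N$ stay bounded. If instead $\log d=o(\log N)$ along a subsequence, the second quantity tends to infinity along it, and (6) applies. $\blacksquare$

### 3.4 The exact constant in polynomial dimension

For $k\ge1$, define
$$\kappa_k=\max_{\theta>0}\ e^{-\theta}\,\mathbb P\big(\mathrm{Poisson}(\theta)\ge k\big).$$

**Theorem 10** *Suppose that $\log d/\log N\to\gamma$, where $\frac1{2k}<\gamma<\frac1{2(k-1)}$ for an integer $k\ge2$, or $\frac12<\gamma\le\infty$ and $k=1$. Then*
$$\lim_{N\to\infty}\sqrt N\,M(N,d)=\tfrac12\sqrt{\kappa_k}.$$
*Truncated kernel ridge regression with parameter $\sqrt{\kappa_k/N}$ attains this limit without knowing the design.*

The proof is in Appendix B. The limit is $1/4$ for $\gamma>1/2$, about $0.160$ for $1/4<\gamma<1/2$, and about $0.106$ for $1/6<\gamma<1/4$. The integer $k$ is the lowest order at which the interactions between coordinates outnumber $\sqrt N$.

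## 4 Discussion

**Minimax optimality** Theorem 8 answers the question of [14] for the unit ball and unit noise. Regression on Brownian sheets is optimal in the worst case over designs, within a universal factor. The logarithm in the earlier bound can always be removed. Its exponent $1/2$ is optimal exactly when $d/\log N\to\infty$, and its order $N^{-1/2}$ is optimal exactly when $d$ is at least a fixed positive power of $N$.

Section 3.1 of [14] also states a factor $2^{-d}$ for the largest variance of the sheet. That variance equals $1$, at the corner $(1,\dots,1)$, and Theorem 10 shows that no factor tending to zero with $d$ can multiply a valid bound.

**The role of the design** For Lebesgue measure on $[0,1]$, we have $\sum_k\lambda_k^{3/4}=0.857\ldots<1$. Lemma 7 therefore gives risk at most $CN^{-4/7}$ under the uniform design in every dimension. So the transition to the exponent $1/2$ cannot be detected with uniform inputs.

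**Links with information theory and strings** Inequality (3) is an optimality condition of Kiefer–Wolfowitz type [8]. Tensorizing such a condition is the method used for strong-converse exponents by Arimoto [1], and for quantum channels by Ogawa and Nagaoka [18]. The numbers $1/\lambda_k$ are the squared frequencies of a string with mass distribution $\mu$, and extremal problems for individual frequencies go back to Krein [9]. For a product design, our change of measure is that of Bahadur and Ranga Rao [2]. What we add is the behaviour of $Z$ near $p=1$ and the regularity of its maximizers, which together give the correct prefactor over all designs.

**Related works** Lin [12] obtained rates for tensor product models of fixed dimension with regular designs. The closest statistical work we know is by Ingster and Suslina [5]. They study tensor product balls in white noise with $d\to\infty$, and find different logarithmic asymptotics when $d$ is much smaller or much larger than the logarithm of the inverse noise level. Kühn, Sickel and Ullrich [11] and Krieg [10] give preasymptotic bounds for tensor power spectra, with exponents of order $1/\log d$. In [5, 10, 11] the underlying measure is prescribed, whereas here it is optimized for each $N$ and $d$.

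Worst-case spectra over designs are related to uniform approximation by Takhanov [21] and by Janz, Akhavan and Tsybakov [6]. The latter obtain sharp orders for Matérn and other stationary kernels, with constants that depend on the dimension. Exact constants and plateaus in polynomial dimension are known for inner product kernels on the sphere [13].

## 5 Conclusion and future works

We determined the worst-design minimax risk over the Cameron–Martin unit ball, under standard Gaussian noise, up to a universal factor for every sample size and dimension. Least squares on Brownian sheets attains it.

We do not have a closed form for $Z$, only its variational definition and the estimates of Lemma 1. Theorem 10 does not cover the jump points $\gamma=1/(2k)$. Its exact constant is attained by ridge regression, and we have not determined the corresponding constant for $\hat g_P$.

## References

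[1] S. Arimoto. On the converse to the coding theorem for discrete memoryless channels. *IEEE Trans. Inform. Theory*, 1973.

[2] R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.*, 1960.

[3] J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.*, 1987.

[4] N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

[5] Yu. I. Ingster and I. A. Suslina. On estimation and detection of a function from tensor product spaces. *Zap. Nauchn. Sem. POMI* 351, 2007.

[6] D. Janz, A. Akhavan and A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450.

[7] H. Kesten. A sharper form of the Doeblin–Lévy–Kolmogorov–Rogozin inequality for concentration functions. *Math. Scand.*, 1969.

[8] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

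[9] M. G. Krein. On certain problems on the maximum and minimum of characteristic values and on the Lyapunov zones of stability. *Amer. Math. Soc. Transl.*, 1955.

[10] D. Krieg. Tensor power sequences and the approximation of tensor product operators. arXiv:1612.07680.

[11] T. Kühn, W. Sickel and T. Ullrich. Approximation of mixed order Sobolev functions on the $d$-torus: asymptotics, preasymptotics and $d$-dependence. arXiv:1312.6386.

[12] Y. Lin. Tensor product space ANOVA models. *Ann. Statist.*, 2000.

[13] W. Lu, J. Ding, H. Zhang and Q. Lin. On the Pinsker bound of inner product kernel regression in large dimensions. arXiv:2409.00915.

[14] O.-A. Maillard and R. Munos. Brownian motions and scrambled wavelets for least-squares regression. INRIA report, 2010.

[15] C. A. McCarthy. $c_p$. *Israel J. Math.*, 1967.

[16] J. Mourtada, T. Vaškevičius and N. Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919.

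[17] B. Muckenhoupt. Hardy's inequality with weights. *Studia Math.*, 1972.

[18] T. Ogawa and H. Nagaoka. Strong converse to the quantum channel coding theorem. *IEEE Trans. Inform. Theory*, 1999.

[19] R. I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. *Electron. Commun. Probab.*, 2010.

[20] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 1980.

[21] R. Takhanov. On the intrinsic dimensions of data in kernel learning. arXiv:2601.16139.

[22] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Proof of Theorem 5

Let $Q(X,\ell)=\sup_u\mathbb P(u\le X\le u+\ell)$. We use the Berry–Esseen theorem and Kesten's inequality [7]: for independent real random variables and $\ell>0$,
$$Q\Big(\sum_iX_i,\ell\Big)\le\frac{C\max_iQ(X_i,\ell)}{\sqrt{\sum_i\big(1-Q(X_i,\ell)\big)}}.\tag{7}$$

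If $t$ is bounded by a universal constant, both sides of the theorem are of order $1$. So we may assume $t\ge t_0$, where the universal constant $t_0\ge1$ is chosen last.

**A saddle point.** Let $p$ minimize $Z(p)^de^{pt}$, and call the minimum $U$. By continuity and Lemma 1, $p$ exists and lies in $(1/2,1)$.

The function $\Phi(q,\mu)=e^{qt/d}\operatorname{tr}T_\mu^q$ is continuous, convex in $q$, and concave in the one-dimensional design $\mu$. Apply the minimax theorem with $q\in[p-\delta/2,1]$. It provides a design $\mu$ such that $\min_q\Phi(q,\mu)=e^{pt/d}Z(p)$. This $\mu$ is $p$-extremal, and $\partial_q\Phi(p,\mu)=0$.

Let $(\lambda_k,\varphi_k)$ be its eigenpairs, write $Z=Z(p)$, and put
$$\xi_k=\log\frac1{\lambda_k},\qquad w_x(k)=\frac{\lambda_k^{-\varepsilon}\varphi_k(x)^2}Z,\qquad w(k)=\int w_x(k)\,d\mu(x)=\frac{\lambda_k^p}Z .$$
Then $w$ is a probability, and each $w_x$ has mass at most $1$ by (3). Let $\xi\ge0$ take the value $\xi_k$ with probability $w(k)$. The condition $\partial_q\Phi=0$ and Lemma 1 give
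$$m:=\mathbb E\xi=\frac td,\qquad\mathbb Ee^{\delta\xi/2}\le\frac{Z(p-\delta/2)}{Z(p)}\le C.\tag{8}$$
In particular $t\le Cd/\delta$.

**Location of $p$.** Put $\tau=\varepsilon t$. Comparing $p$ with $q=1$ gives $d\log Z\le\tau$. By Lemma 1 and monotonicity of $Z$,
$$d/\tau\le C2^{1/\varepsilon}.\tag{9}$$
For $\varepsilon\le1/8$, comparing with $q=1-2\varepsilon$ gives $\tau\le Cd\,2^{-1/(2\varepsilon)}$. These two bounds imply
$$\log(2+d/t)\asymp1/\varepsilon,\qquad V(t,d)\asymp1+t^2/d+\tau.\tag{10}$$

By Lemma 1 there is a constant $L_0$ such that $Z(\frac12+\delta)\ge eZ(\frac12+L_0\delta)$ whenever $L_0\delta\le\frac12$. For such $\delta$, comparing with $q=\frac12+L_0\delta$ gives $d\le L_0\delta t$.

Lemma 3 and $Z\asymp1/\delta$ give, for all $x$ and $u$,
$$w_x\{k:u\le\xi_k\le u+1\}\le C_2\delta.\tag{11}$$
The same bound holds for $w$. Fix $\delta_0=\min\{\frac14,\frac1{2L_0},\frac1{4C_2}\}$. If $\delta\le\delta_0$, then $t\asymp d/\delta$. If $\delta>\delta_0$, then $t\le Cd$, and (10) gives $t^2/d\le C\tau$. Therefore
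$$V(t,d)\asymp\begin{cases}d/\delta^2&\text{if }\delta\le\delta_0,\\1+\tau&\text{if }\delta>\delta_0.\end{cases}$$

**A bound for arbitrary designs.** For $\mathbf k\in\mathbb N^d$ and $x\in[0,1]^d$, put $S_{\mathbf k}=\sum_i\xi_{k_i}$ and $w_x(\mathbf k)=\prod_iw_{x_i}(k_i)$. Let $S$ be a sum of $d$ independent copies of $\xi$, and let
$$g(u)=\min(e^{pu},e^{-\varepsilon u})\le e^{-\varepsilon|u|}.$$
Direct substitution gives
$$D_{\mu^{\otimes d}}(\lambda)=U\,\mathbb Eg(S-t).\tag{12}$$

Let $\nu$ be any design and $\Gamma\subset\mathbb N^d$. Bound $\min(1,\|\varphi_{\mathbf k}\|_\nu^2/\lambda)$ by its first argument when $\lambda_{\mathbf k}\ge\lambda$, and by its second otherwise. This yields
$$\sum_{\mathbf k\in\Gamma}\min\Big(1,\frac{\|\varphi_{\mathbf k}\|_\nu^2}\lambda\Big)\le U\,\mathbb Eg(S-t)+U\sup_x\sum_{\mathbf k\in\Gamma}w_x(\mathbf k)\,g(S_{\mathbf k}-t).\tag{13}$$
Finally, summing over consecutive intervals shows that every random variable $X$ satisfies
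$$\mathbb Eg(X-t)\le CQ(X,\ell)\qquad\text{if }\ell\ge c/\varepsilon.\tag{14}$$

### A.1 The case $\delta\le\delta_0$

**Upper bound.** Regard each $w_{x_i}$ as a measure on the values $\xi_k$. Complete it to a probability by spreading the missing mass uniformly over a sufficiently long interval. By (11), the resulting law has $Q(\cdot,1)\le2C_2\delta\le1/2$. The same bound holds for $w$.

By (7) and (14), both terms in (13), with $\Gamma=\mathbb N^d$, are at most $CU\delta/\sqrt d$. By (F1), so is $D_\nu(\lambda)$.

**Lower bound.** Use the design $\nu=\mu^{\otimes(d-1)}\otimes{\rm Leb}$, and let $S'$ be a sum of $d-1$ independent copies of $\xi$. Then
$$D_\nu(\lambda)\ge c\sum_{\mathbf k\in\mathbb N^{d-1}:\ \lambda_{\mathbf k}\ge\lambda}(\lambda_{\mathbf k}/\lambda)^{1/2}=\frac{cU}Z\,\mathbb E\big[e^{-\delta(t-S')};\,S'\le t\big].$$
As $1/Z\asymp\delta$, it suffices to prove that
$$\mathbb P(t-C/\delta\le S'\le t)\ge c/\sqrt d.\tag{15}$$

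By (8) and (11), $\operatorname{Var}\xi\asymp\delta^{-2}$ and $\mathbb E\xi^3\le C\delta^{-3}$. For $L\ge2$ and $d\ge L^2$, the Berry–Esseen theorem gives
$$\mathbb P(\mathbb ES'-L/\delta\le S'\le\mathbb ES')\ge(cL-C)/\sqrt d .$$
Fix $L$ large. Since $\mathbb ES'=t-m$ and $m\le C/\delta$, this proves (15) for $d\ge L^2$. For $d<L^2$ we have $t\le C/\delta$, and Markov's inequality gives $\mathbb P(S'\le t)\ge1/d$. So (15) holds again.

### A.2 The case $\delta>\delta_0$

**Moments.** By (9), $m\ge c2^{-1/\varepsilon}$. The exponential moment in (8) therefore provides a constant $L\ge1$ such that $\mathbb E[\xi^3;\,\xi>L/\varepsilon]\le m/2$. Consequently
$$\mathbb E\xi^2\le\frac{Cm}\varepsilon,\qquad\mathbb E\xi^3\le\frac{Cm}{\varepsilon^2},\qquad\frac m2\le w(0)\xi_0+\frac L\varepsilon\big(1-w(0)\big).$$
Since $\lambda_0^p\ge w(0)$, we have $w(0)\xi_0\le2w(0)\log(1/w(0))\le2(1-w(0))$. Thus $1-w(0)\ge c\varepsilon m$.

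Lemma 4 gives $w(0)\ge c$ and $\xi_1-\xi_0\ge c/\varepsilon$. Also $\operatorname{Var}\xi\ge w(0)(1-w(0))(\xi_1-\xi_0)^2$. We obtain
$$d\,w(0)\big(1-w(0)\big)\ge c\tau,\qquad\operatorname{Var}\xi\asymp m/\varepsilon.\tag{16}$$

**Lower bound for large $\tau$.** The sum $S$ has mean $t$ and standard deviation of order $\sqrt\tau/\varepsilon$. Its Berry–Esseen error is at most $C/\sqrt\tau$. For $\tau\ge L_1^2$, it follows that
$$\mathbb P(t\le S\le t+L_1/\varepsilon)\ge(cL_1-C)/\sqrt\tau .$$
Fix $L_1\ge1$ large and set $\tau_0=L_1^2$. By (12), $D_d(\lambda)\ge cU/\sqrt\tau$ for $\tau\ge\tau_0$.

**Upper bound for large $\tau$.** Let $\tau\ge\tau_0$ and let $a>0$ be a small constant. Let $\Gamma$ consist of the multi-indices with more than $a\tau$ nonzero entries. By (F1), we may treat $\Gamma$ and its complement separately.

*The complement of $\Gamma$.* Group the multi-indices by their support $A\subset\{1,\dots,d\}$. Functions in the corresponding subspace have the form $f(x_A)\prod_{i\notin A}\varphi_0(x_i)$, and $|\varphi_0|\le1$. Apply Lemma 2 with exponent $q=p-\delta_0/2$ to the marginal of $\nu$ on $A$. It shows that this subspace contributes at most $Z(q)^{|A|}\lambda^{-q}$ to $D_\nu(\lambda)$, and here $Z(q)\le C$.

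Since $\tau\le Cd$, we have $a\tau\le d$ for small $a$. Using (9), the total contribution is at most
$$\lambda^{-q}\Big(\frac{Cd}{a\tau}\Big)^{a\tau}\le\lambda^{-q}e^{at\log(C/a)}.$$
Fix $a$ so small that $a\log(C/a)\le\delta_0/4$. The bound becomes $\lambda^{-p}e^{-\delta_0t/4}\le CU/\sqrt\tau$.

*The set $\Gamma$.* Put $\ell=(\xi_1-\xi_0)/2\ge c/\varepsilon$. If a law on the values $\xi_k$ gives mass $b$ to $\{k\ne0\}$, then
$$1-Q(\cdot,\ell)\ge b(1-b).\tag{17}$$
By (7), (14) and (16), the first term of (13) is at most $CU/\sqrt\tau$.

For the second term, fix $x$ and call its sum $\Sigma_x$. Put $\eta=e^{-4/a}$ and $G=\{i:x_i\ge\eta\}$. If more than $a\tau/2$ coordinates lie outside $G$, then $g(u)\le e^{-\varepsilon u}$ gives
$$\Sigma_x\le e^\tau Z^{-d}\prod_ix_i\le e^\tau\eta^{a\tau/2}=e^{-\tau}.$$

Otherwise every $\mathbf k\in\Gamma$ has more than $a\tau/2$ nonzero entries in $G$. Complete each $w_{x_i}$ to a probability by adding the missing mass at $k=0$. This can only increase $\Sigma_x$. Let $b_i$ be the mass of $\{k\ne0\}$. For $i\in G$, Lemma 4 gives $1-b_i\ge\lambda_0\eta^2/Z\ge c$. There are two cases.

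- If $\sum_{i\in G}b_i\le a\tau/4$, Chebyshev's inequality shows that $\Gamma$ has probability at most $4/(a\tau)$ under the product law. Hence $\Sigma_x\le C/\tau$.
- If $\sum_{i\in G}b_i>a\tau/4$, then $\sum_ib_i(1-b_i)\ge c\tau$. Hence (7), (14) and (17) give $\Sigma_x\le C/\sqrt\tau$.

Altogether, $D_\nu(\lambda)\le CU/\sqrt\tau$ for every design $\nu$.

**Bounded $\tau$.** If $\tau<\tau_0$, then $V\asymp1$ and Lemma 2 gives the upper bound. By (10), $\log(2+d/t)\ge ct/\tau_0$. If $t_0$ is large enough, there is therefore a universal integer $j$ such that $d\ge jn$, where $n=\lceil e^{t/j}\rceil$.

The uniform design on the $n$ points of the motivating example has $n$ eigenvalues that are at least $1/(4n)$. Its $j$-fold product gives
$$D_d(\lambda)\ge\min(n^j,4^{-j}/\lambda)=4^{-j}/\lambda\ge4^{-j}U .$$
This completes the proof. $\blacksquare$

## B Proof of Theorem 10

In each coordinate, split $\mathcal K_1$ into the span of $K_1$ and its orthogonal complement. The two components of $K_x$ have squared norms $x^2$ and $x(1-x)$.

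In dimension $d$ we obtain $K_x=\sum_AK_x^A$, where $A$ is the set of coordinates in which the complement is used. Components with different $A$ lie in mutually orthogonal subspaces. The direction of $K_x^A$ depends only on $x_A$, and $K_x^A=0$ if $x_i=1$ for some $i\in A$.

Put $K_x^+=\sum_{|A|\ge k}K_x^A$. Write $x_i=e^{-u_i}$ and $\theta=\sum_iu_i$. With independent $B_i\sim\mathrm{Bernoulli}(1-x_i)$,
$$\|K_x^+\|^2=e^{-\theta}\,\mathbb P\Big(\sum_iB_i\ge k\Big)\le\kappa_k,\tag{18}$$
because $B_i$ has the law of $\min(1,\mathrm{Poisson}(u_i))$.

**Lower bound.** Fix $0<b<b'<\kappa_k$. By the Poisson limit theorem, there are $\theta>0$ and $\ell\ge k$ such that
$$e^{-\theta}\,\mathbb P\big(\mathrm{Bin}(\ell,1-e^{-\theta/\ell})\ge k\big)\ge b'.$$
A greedy choice gives at least $\binom dk/\binom\ell k^2$ subsets of $\{1,\dots,d\}$ of size $\ell$, any two of which share fewer than $k$ elements. Since $k\gamma>1/2$, for large $N$ we can keep $n=\lceil\sqrt{bN}\rceil$ of them.

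To each subset attach the point whose coordinates are $e^{-\theta/\ell}$ on the subset and $1$ elsewhere. Let the design be uniform on these $n$ points. Their vectors $K_x^+$ are pairwise orthogonal, so the Gram matrix of the $K_x$ is at least $b'I$. Thus every $v\in\mathbb R^n$ with $|v|^2\le b'$ is the vector of values of a function in the unit ball. The loss is $|\hat v-v|^2/n$.

Following Pinsker [20], use the prior $v\sim\mathcal N(0,(b/n)I)$. Let $N_1$ be the number of observations at the first point. By Jensen's inequality, the Bayes risk is
$$\mathbb E\frac1{n/b+N_1}\ge\frac1{n/b+N/n}=\frac{1+o(1)}2\sqrt{\frac bN}.$$
For the minimax risk we may assume that $\hat v$ lies in the ball $\{|v|^2\le b'\}$, by projection. The prior mass outside this ball then contributes at most $\frac4n\mathbb E[|v|^2;\,|v|^2>b']$, which is exponentially small in $n$. Letting $b\uparrow\kappa_k$ proves the lower bound.

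**A uniform bound on the spectral tail.** Fix $\eta\in(0,1)$. If $\theta>\log(1/\eta)$, then $\|K_x\|^2\le\eta$. Otherwise round each $u_i$ down to the grid $\{0\}\cup\{(\eta/d)(1+\eta)^j:j\ge0\}$. This produces a point $x'$ whose parameter $\theta'$ satisfies $\theta'\le\theta\le(1+\eta)\theta'+\eta$. Hence
$$\|K_x-K_{x'}\|^2=e^{-\theta'}-e^{-\theta}\le\eta(1+\theta')e^{-\theta'}\le\eta .$$

Only $J=O_\eta(\log2d)$ grid values occur. The vectors $K_{x'}^A$ with $|A|<k$ therefore span a space of dimension $n\le k(dJ)^{k-1}=o(\sqrt N)$. By (18), every $K_x$ is within $\sqrt{\kappa_k}+\sqrt\eta$ of this space. So every design satisfies
$$\sum_{j\ge n}\lambda_j\le(\sqrt{\kappa_k}+\sqrt\eta)^2.\tag{19}$$

**Upper bound.** Let $\lambda=\sqrt{\kappa_k/N}$ and $T=T_\mu$, and let $\hat T$ be the operator of the empirical design. The estimator is
$$\hat f=(\hat T+\lambda)^{-1}\frac1N\sum_iy_iK_{x_i},$$
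truncated to $[-1,1]$. Put $R=(T+\lambda)^{-1/2}$, $\Sigma=RTR$ and $\Delta=R(\hat T-T)R$.

By [19, Lemma 1], if i.i.d. vectors satisfy $\|v_i\|^2\le L$ and $\mathbb E\,v_i\otimes v_i\le I$, then their empirical second moment deviates from its mean by more than $s\le1$ in operator norm with probability at most $4N^2e^{-cNs^2/L}$. This bound does not depend on the dimension, so it holds in a separable Hilbert space.

Take $v_i=RK_{x_i}$, $L=1/\lambda$ and $s=N^{-1/8}$. Uniformly in $\mu$, the event $\|\Delta\|>s$ has probability $o(N^{-1/2})$. On that event the loss is at most $4$.

On the complementary event, use $(\hat T+\lambda)^{-1}=R(I+\Delta)^{-1}R$. Conditionally on the inputs, the squared bias before truncation is at most
$$\|\lambda T^{1/2}R(I+\Delta)^{-1}R\|^2\le\lambda\big(\tfrac12+2s\big)^2 .$$
The variance is
$$\frac1N\operatorname{tr}\big[\Sigma(I+\Delta)^{-1}(\Sigma+\Delta)(I+\Delta)^{-1}\big]\le\frac{\operatorname{tr}\Sigma^2+Cs\operatorname{tr}\Sigma}N .$$
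Here $\operatorname{tr}\Sigma\le1/\lambda$. By (19) and the inequality $u^2/(u+\lambda)^2\le u/(4\lambda)$,
$$\operatorname{tr}\Sigma^2\le n+\frac{(\sqrt{\kappa_k}+\sqrt\eta)^2}{4\lambda}.$$
Uniformly in $\mu$ and $f^*$, the risk is therefore at most
$$\frac\lambda4+\frac{(\sqrt{\kappa_k}+\sqrt\eta)^2}{4N\lambda}+o(N^{-1/2}).$$
Letting $N\to\infty$ and then $\eta\downarrow0$ gives the constant $\frac12\sqrt{\kappa_k}$. $\blacksquare$
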